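# The Worst-Case Complexity of Reaching a Goal against Both Chance and an Adversary

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning (Q-Learning, Exploration), Real-Time Search, Non-Markovian Domains, Stochastic Games

## Abstract

This report determines, up to logarithmic factors, how many actions an uninformed agent must execute to reach a goal when action outcomes are random and their distributions may change with the history. Let $n$ be the number of non-goal states and $e$ the number of state-action pairs. Let $d$ be a known bound on the expected number of steps that an informed agent needs, from any state, against the worst choice of distributions. Koenig and Simmons showed that Q-learning needs $O(ed)$ steps in deterministic domains, and an adversary alone does not change this bound.

We prove that chance and an adversary together raise the complexity to $\tilde\Theta(ed\min(n,d))$, provided that every state has $m\ge2$ actions and $\min(n,d)\ge100(\lceil\log_m n\rceil+1)$. The lower bound holds for every algorithm, whatever its memory and planning effort. For $d\le n$, it is attained by greedy, zero-initialized Q-learning with a suitable constant learning rate and no augmentation. For $d>n$, it is attained by a new algorithm that uses exponential computation. We also show that Q-learning comes within a factor $1+\varepsilon$ of the goal distances over repeated trials, after $\tilde O(ed^2/\varepsilon^2)$ additional steps. This too is optimal if $\varepsilon$ is small, $n\ge d/\varepsilon$, $d$ is at least a large constant times $\log_m n+1$, and the adversary chooses the start states.

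## 1 Introduction

Suppose that an agent is placed in an unfamiliar state space and has to get to a goal state. It can find out what an action does only by executing it. For deterministic actions, Koenig and Simmons [12] settled the worst case of this task with a pair of results. First, Q-learning is tractable without augmentation if every action is penalized. Second, no uninformed algorithm has a better worst case in terms of $n$ and $e$, not even one that builds a map and plans with it. They left the transfer to probabilistic domains as a further problem.

Most later work kept the assumption that the domain is Markovian and stationary. Polynomial guarantees for Q-learning were obtained by delaying its updates [19] or adding exploration bonuses [11], and [6] proved convergence from very large initial values. For goal-directed tasks, the model-based algorithm of [21] reaches a goal after $\tilde O(ned)$ steps. The second result of [12] did not appear to survive. With samples from a simulator, [15] showed that Q-learning needs one more factor of the horizon than the best algorithms.

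Real agents rarely have a Markovian state. Their states are cells of a finer space, their surroundings drift, and other agents interfere. Q-learning is known to tolerate some of this [18], [4]. The work closest to ours concerns finite-horizon games against an opponent whose moves are hidden. There, [22] obtained regret of order $K^{2/3}$ over $K$ episodes relative to the minimax value, and [17] recently obtained order $\sqrt K$. These results concern the rate in $K$. To our knowledge, the cost of reaching a goal even once has not been determined in such domains.

We show that both results of [12] come back when the Markov assumption is dropped. As long as $d\le n$, plain Q-learning is tractable, and every algorithm has to pay its extra factor of the horizon.

We use the following notation. $S$ is the set of $n$ non-goal states and $G$ the set of goal states. $A(s)$ is the non-empty set of actions in $s\in S$, and $e:=\sum_{s\in S}|A(s)|$. (The exponential function is always written $\exp$.) A **domain** specifies, for every pair $(s,a)$, a non-empty set $\mathcal P(s,a)$ of distributions over $S\cup G$. When the agent executes $a$ in $s$, **nature** picks a member of $\mathcal P(s,a)$, and the successor $s'$ is drawn from it. Nature may base its choice on the entire history. The agent observes $s'$, but knows neither the sets nor the choice.

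A **certificate** is a policy $f$, with $f(s)\in A(s)$, together with a finite function $g\ge0$ that vanishes on $G$ and satisfies

$$
1+\mathbb E_{s'\sim p}\,g(s')\le g(s)\qquad\text{for all }s\in S\text{ and }p\in\mathcal P(s,f(s)).\tag{1}
$$

An agent that follows $f$ from $s$ then needs at most $g(s)$ steps on average, whatever nature does. We assume that a certificate exists. The right-hand side of the equation $g(s)=1+\min_a\sup_{p\in\mathcal P(s,a)}\mathbb E_p\,g$ is monotone in $g$, so there is a certificate whose function is pointwise smallest. We call this function the **goal distance** $gd$. The domain has **depth at most** $d$ if $gd\le d$ everywhere. The agent is told such an integer $d$, as well as $n$ and $e$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

Our results are the following, where $h:=\lceil\log_m n\rceil+1$.

- Q-learning with a learning rate of order $1/(d\log(ed))$ reaches a goal with high probability in $O(ed^2\log(ed))$ steps.
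- Every algorithm needs $\Omega(ed\min(n,d)/h)$ steps in some domain with $m\ge2$ actions per state, if $\min(n,d)\ge100h$. This is the main result.
- An algorithm with exponential computation needs only $O(edn\log(ed))$ steps on average.

Sections 5 and 6 treat repeated trials and simultaneous moves. All proofs are in the appendix.

## 2 Reinforcement Learning

Figure 1 shows 1-step Q-learning [23] with a constant learning rate $\alpha\in(0,1]$. We store costs instead of rewards, so our Q-values are the negatives of those in [12]. For $\alpha=1$ and $c=1$, this is the algorithm analyzed there.

> Initially, $Q(s,a)=0$ for all $s\in S$ and $a\in A(s)$. At all times, $V(s):=\min_aQ(s,a)$ for $s\in S$, and $V(s):=0$ for $s\in G$.
>
> 1. Let $s$ be the current state. If it is a goal state, the trial ends.
> 2. Choose an action $a$ with the smallest $Q(s,a)$, breaking ties arbitrarily.
> 3. Execute $a$, and observe the cost $c$ and the successor $s'$.
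> 4. Set $Q(s,a):=(1-\alpha)Q(s,a)+\alpha(c+V(s'))$.
> 5. Go to 1.

*Figure 1: Greedy, zero-initialized Q-learning*

The algorithm keeps no counters, adds no bonuses, and takes no random exploratory actions. In the terminology of [12], it is memoryless and its exploration is undirected.

## 3 Task Representation

We use the **action-penalty representation** without discounting, so that $c=1$ at every step. A **trial** lasts until the agent enters a goal state. If there are several trials, nature chooses their start states $\sigma_1,\sigma_2,\ldots\in S$, and the agent keeps what it has learned.

Lemmas 1 to 3 and Theorems 5 and 7 hold more generally for costs $c\in[1,2]$ that are drawn jointly with $s'$. Inequality (1) then reads $\mathbb E[c+g(s')]\le g(s)$. All other results are stated for $c=1$.

Our domains are the robust Markov decision processes of [10], with sets that are unknown to the agent. They include the following cases.

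- **Chance alone.** If every set has one member, the domain is an ordinary Markov decision process.
- **An adversary alone.** If all distributions are point masses, the domain is non-deterministic in the sense of [13]. Here the bound of [12] carries over with the update $Q(s,a):=\max(Q(s,a),1+V(s'))$ of [8]. This update keeps $V\le gd$ and $Q\le d+1$, so the invariant of [12] allows at most $2e(d+1)$ steps.
- **State aggregation.** Suppose that the agent sees only which of $n$ cells contains the state of a larger Markov decision process. Each underlying state of a cell contributes one distribution to $\mathcal P(s,a)$. If the states of each cell share an optimal action and an optimal expected distance, these form a certificate.
- **Changing surroundings and hidden opponents.** Each condition of the surroundings, or each reply of an opponent, contributes one distribution.

Note that $gd$ is measured against all choices that nature could make. It can be much larger than what some policy achieves against the choices that nature happens to make.

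## 4 Reaching a Goal State

### 4.1 Complexity Analysis of Q-Learning

A subscript $t$ refers to the values after $t$ steps. The first lemma adapts the invariant of [12] to learning rates below one. It holds for every sequence of outcomes.

**Lemma 1** *Let $C_t$ be the total cost of the first $t$ steps, and let $t_k$ be the number of steps before trial $k$. Then*

$$
(1-\alpha)\,C_t\le\frac1\alpha\sum_{s,a}Q_t(s,a)+\sum_{k:\,t_k<t}V_{t_k}(\sigma_k).
$$

It therefore suffices to bound the Q-values. They need not remain admissible, because a good action can be unlucky. We compare them instead with a slightly larger function, which satisfies (1) in the exponential form known from risk-sensitive planning [9].

**Lemma 2** *Let $(f,g)$ be a certificate with $g\le d$, and let $\varepsilon\in(0,1]$. Define*

$$
\lambda:=\frac{\varepsilon}{(1+\varepsilon)(1+3\varepsilon)d},\qquad U(s):=\frac1\lambda\ln\Big(1+\frac{\varepsilon\,g(s)}d\Big).
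$$

*Then $0\le U\le(1+7\varepsilon)g$, and for all $s\in S$ and $p\in\mathcal P(s,f(s))$,*

$$
\mathbb E_p\exp\big(\lambda\,[\,c+\varepsilon+U(s')-U(s)\,]\big)\le1.\tag{2}
$$

**Lemma 3** *Let $\Lambda\ge1$ and $\alpha=\varepsilon^2/(8d\Lambda)$. For every $T$, with probability at least $1-n(1+\alpha T)\exp(-\Lambda)$, Q-learning satisfies $V_t\le U$ for all $t\le T$.*

**Theorem 1** *Let $\delta\in(0,1)$, $\Lambda=\ln(14ned/\delta)$, and $\alpha=1/(8d\Lambda)$. In every domain of depth at most $d$, and for every behavior of nature, Q-learning reaches a goal state within $102\,ed^2\Lambda$ steps with probability at least $1-\delta$.*

### 4.2 Comparison of Q-Learning to other On-Line Search Algorithms

Theorem 1 is larger than the deterministic bound by a factor of about $1/\alpha$. One might blame the algorithm, which learns slowly and discards every observation after one use. The next theorem shows that the factor is due to the task. An **on-line search algorithm** is any rule, possibly randomized, that chooses actions from the observed history.

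**Theorem 2** *Let $m\ge2$, $h=\lceil\log_mn\rceil+1$, and $\min(n,d)\ge100h$. For every on-line search algorithm, there are a domain with $n$ non-goal states, $m$ actions per state and depth at most $d$, a start state, and a behavior of nature, such that with probability at least $3/4$ the algorithm needs*

$$
\Omega\big(ed\min(n,d)/h\big)
$$

*steps to reach a goal state.*

The domain is built around a tree of height $h$ with $\Theta(e)$ actions at its bottom level. All of these actions lead back to the root, but one of them is *marked* and, with probability about $h/d$, leads to an exit instead. Finding the exit takes $\Omega(ed)$ steps. The exit is guarded by a short combination lock, which an informed agent opens and an uninformed agent almost always fails to open.

Nature would like to move the mark after each failure and make the agent search again. It cannot simply do so. One policy has to work against all of its choices, and an action that nature may unmark at will is useless to that policy. Two devices get around this.

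1. After a failure, nature retires the $h$ states on the path to the marked action and puts fresh states in their places. This is path copying, as used for persistent data structures [5]. The old mark stays valid, but the agent can no longer get to it. All other states are reused.
2. Every new exit is $h$ steps farther from the goal than the previous one.

Now consider an action that becomes marked in a late search. In earlier searches it only led back to the root. But those earlier roots are closer to the goal, by at least the $h$ steps that a pass through the tree wastes. The action thus satisfied (1) all along, and nothing that the agent saw in earlier searches tells it where the new mark is.

Each search uses up $O(h)$ states and $h$ units of depth. There is room for $\Omega(\min(n,d)/h)$ searches, which gives the theorem.

In this construction, nature needs to remember only how many searches have taken place. The hard domain is therefore an ordinary Markov decision process that is seen through a state aggregation.

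### 4.3 Domains with Few States

Deterministic domains have goal distances of at most $n$, but probabilistic domains can be much deeper than they are large. In that case Theorem 2 leaves room for a faster algorithm, and Figure 2 provides one.

We merge the goal states into a single state $0$. A **hypothesis** is a pair $(u,f)$ of a function $u:S\to\{0,\ldots,6d\}$ and a policy $f$. We set $u(0):=0$.

> Initially, every hypothesis has weight $w(u,f)=1$. Repeat the following **epoch** until the goal is reached. Let $W$ be the current total weight.
>
> 1. Split every weight into non-negative parts $w_s(u,f)$ for $s\in S\cup\{0\}$, and find a function $\varphi$ with $\varphi(0)=0$, such that:
>    - the parts for $s\in S$ add up to $|A(s)|\,W/(e+1)$, and those for $0$ add up to $W/(e+1)$;
>    - $w_s(u,f)>0$ only if $s$ minimizes $u-\varphi$ over $S\cup\{0\}$.
> 2. For every $s\in S$, choose an action $a(s)$ and stakes $0\le b_s(u,f)\le w_s(u,f)$ that add up to $W/(e+1)$ and vanish unless $f(s)=a(s)$. Set $y(s):=0$.
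> 3. Follow the policy $a(\cdot)$. After each step from $s$ to $s'$, add $(1+\varphi(s')-\varphi(s))/(20d)$ to $y(s)$. Stop when the goal is reached or some $|y(s)|\ge1$.
> 4. Subtract $\sum_{s\in S}b_s(u,f)\,(1-\psi(y(s)))$ from each $w(u,f)$, where $\psi(y):=10/(9+\exp y)$.

*Figure 2: The balancing algorithm*

**Theorem 3** *In every domain of depth at most $d$, and for every behavior of nature, the balancing algorithm is well defined and reaches a goal state after $O(edn\log(2ed))$ steps on average.*

If the agent fails to descend on $\varphi$ from a state $s$, it also fails to descend on every $u$ for which $s$ minimizes $u-\varphi$. One observation thus counts against many hypotheses at once. Line 1 arranges that the same weight is at stake in every state, so it does not matter where nature obstructs the agent.

The weighting follows [16]. The choice of $\varphi$ is related to the balanced points that [3] uses to find fixed points of contraction maps. The algorithm maintains exponentially many weights, so Theorem 3 bounds its action executions but not its deliberation time.

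### 4.4 Summary

Theorems 1 to 3, with Markov's inequality applied to Theorem 3, give the following.

**Theorem 4** *Let $m\ge2$ and $\min(n,d)\ge100h$. Consider the domains with $n$ non-goal states, $m$ actions per state, and depth at most $d$. The smallest number of steps within which some algorithm reaches a goal state with probability at least $1/2$, in all of these domains and against every behavior of nature, lies between*

$$
\Omega\big(ed\min(n,d)/h\big)\quad\text{and}\quad O\big(ed\min(n,d)\log(ed)\big).
$$

*For $d\le n$, the upper bound is achieved by Q-learning.*

## 5 Finding Near-Shortest Paths

We now let the agent perform $K$ trials and compare its total cost with the sum of the goal distances of the start states. Only the learning rate has to change.

**Theorem 5** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\Lambda=\ln(14nedK/\delta)$, and $\alpha=\varepsilon^2/(8d\Lambda)$. In every domain of depth at most $d$, and for every behavior of nature, with probability at least $1-\delta$ Q-learning completes $K$ trials at a total cost of at most*

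$$
(1+9\varepsilon)\sum_{k=1}^Kgd(\sigma_k)+\frac{92\,ed^2\Lambda}{\varepsilon^2}.
$$

**Theorem 6** *There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge2$, $\min(n,d)\ge C_0h$, and $0<\varepsilon\le c_0$. Then there is a $K\le en/\varepsilon^2$ such that, for every on-line search algorithm, some domain with $n$ non-goal states, $m$ actions per state and depth at most $d$, and some behavior of nature, force it with probability at least $3/4$ to spend at least*

$$
(1+\varepsilon)\sum_{k=1}^Kgd(\sigma_k)+\Omega\Big(\frac{ed}{\varepsilon h}\,\min\Big(n,\frac d\varepsilon\Big)\Big)
$$

*steps on the first $K$ trials.*

For $n\ge d/\varepsilon$, the two additive terms agree up to logarithmic factors. In this range, Q-learning has the best possible dependence on $e$, $d$, and $\varepsilon$ simultaneously.

## 6 Extensions

So far, nature has been allowed to react to the action of the agent. In a game with **simultaneous moves**, it must instead pick a family $(p_a)_{a\in A(s)}$ from a set $\mathcal P(s)$ before the agent draws its action. The agent can then gain by randomizing. A **randomized certificate** is a stationary randomized policy $\mu$ together with a function $g\ge0$ that vanishes on $G$ and satisfies

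$$
\sum_a\mu(a|s)\,\mathbb E_{p_a}[c+g(s')]\le g(s)\qquad\text{for all }s\in S\text{ and }(p_a)_a\in\mathcal P(s).
$$

Our analysis of Q-learning does not cover this case. The actor-critic algorithm [2], in the form given in [20, Section 6.6], does cover it, again without augmentation. Its update changes only the preference of the executed action. [7] studies this update as a policy gradient estimator.

> Initially, $V(s)=0$ and $x(s,a)=0$ everywhere.
>
> 1. Let $s$ be the current state. If it is a goal state, the trial ends.
> 2. Draw $a$ with probability proportional to $\exp(-x(s,a))$.
> 3. Execute $a$, observe $c$ and $s'$, and set $\Delta:=c+V(s')-V(s)$.
> 4. Add $\alpha\Delta$ to $V(s)$ and $\beta\Delta$ to $x(s,a)$.
> 5. Go to 1.

*Figure 3: The actor-critic algorithm*

**Theorem 7** *Suppose that every state has at most $m$ actions and that $(\mu,g)$ is a randomized certificate with $g\le d$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $\Lambda=C_1\ln(2nmdK/(\varepsilon\delta))$ for a large enough absolute constant $C_1$. Let $\alpha=\varepsilon^2/(8md\Lambda)$, and let $\beta$ be the number $\lambda$ of Lemma 2. For every behavior of nature, with probability at least $1-\delta$ the actor-critic algorithm completes $K$ trials at a total cost of at most*

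$$
(1+9\varepsilon)\sum_{k=1}^Kg(\sigma_k)+\frac{92\,nmd^2\Lambda}{\varepsilon^2}.
$$

The domains of Section 1 are special games of this kind, so Theorems 2 and 6 apply here as well.

Theorem 7 also covers the games of [22], which have horizon $H$, at most $n_0$ states per stage, $m$ actions for the agent, and rewards $r\in[0,1]$. Put $c=2-r$, $n=n_0H$, and $d=2H$, and take a minimax policy and its value as the certificate. For $K\ge n_0mH^2$, choose $\varepsilon=(n_0mH^2/K)^{1/3}$. With high probability, the total reward then falls short of the sum of the minimax values by $\tilde O(H^{5/3}(n_0m)^{1/3}K^{2/3})$. The bound of [22], which uses exploration bonuses, has $H^2$ in place of $H^{5/3}$. For very large $K$, the $\sqrt K$ rate of [17] is better than both.

## 7 Further Problems

- The upper and lower bounds differ by logarithmic factors, and the algorithms must be given a bound on the depth.
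- We do not know whether the bound of Theorem 3 can be achieved with polynomial computation, and we have not proved it for randomized certificates.
- For $n<d/\varepsilon$, we have not proved an upper bound that matches Theorem 6.
- Our lower bounds use changing distributions. They do not determine the complexity of stationary Markovian domains.

## 8 Conclusion

Figure 4 compares the bounds for reaching a goal state. Against an adversary alone, one bad outcome suffices to correct a Q-value. Once chance is added, a correction of constant size can require about $d$ executions, and the adversary can force about $\min(n,d)$ such corrections for a constant fraction of all actions. When $d\le n$, neither a map nor planning improves on plain Q-learning in the worst case by more than logarithmic factors.

| Action outcomes | Steps | Algorithm |
|---|---|---|
| deterministic | $O(ed)$ | Q-learning with $\alpha=1$ [12] |
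| adversary alone | $O(ed)$ | Q-learning with the update of [8] |
| chance and adversary, $d\le n$ | $\tilde\Theta(ed^2)$ | Q-learning with $\alpha=\tilde\Theta(1/d)$ |
| chance and adversary, $d>n$ | $\tilde\Theta(edn)$ | balancing algorithm |

*Figure 4: Complexities of reaching a goal state (the last two rows under the conditions of Theorem 4)*

# Appendix

## A Upper Bounds

Steps are numbered from $0$. Step $t$ leads from $s_t$ to $s_t'$ at cost $c_t\in[1,2]$. We write $\mathbb E_t$ for the expectation given the history before step $t$. All Q-values and V-values are non-negative, because each update is a convex combination of non-negative numbers.

### A.1 The Invariant

**Proof of Lemma 1:** Let $\Delta_t:=c_t+V_t(s_t')-V_t(s_t)$. The executed action has the Q-value $V_t(s_t)$, so step $t$ increases the sum of all Q-values by $\alpha\Delta_t$.

If $s_t'\ne s_t$, then $V_{t+1}(s_t')=V_t(s_t')$. If $s_t'=s_t$, then $\Delta_t=c_t$ and $V_{t+1}(s_t')\le V_t(s_t')+\alpha c_t$. In both cases,

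$$
\Delta_t\ge(1-\alpha)c_t+V_{t+1}(s_t')-V_t(s_t).
$$

Within a trial, $s_t'=s_{t+1}$. Over trial $k$, whether complete or not, the last two terms therefore telescope to at least $-V_{t_k}(\sigma_k)$. Summing over the trials proves the lemma. ∎

### A.2 Q-Learning

**Proof of Lemma 2:** From $\ln(1+z)\le z$ we get $U\le(1+\varepsilon)(1+3\varepsilon)g\le(1+7\varepsilon)g$.

Let $\theta:=\varepsilon/d\le\varepsilon$ and $b:=(1+\varepsilon)\lambda=\theta/(1+3\varepsilon)$. Then $\exp(\lambda U)=1+\theta g\le1+\varepsilon$. For $c\in[1,2]$ we have $\lambda(c+\varepsilon)\le bc$ and

$$
\exp(bc)-1\le\frac{bc}{1-2b}=\frac{\theta c}{1+3\varepsilon-2\theta}\le\frac{\theta c}{1+\varepsilon}.
$$

Hence

$$
\mathbb E\big[\exp(bc)\,(1+\theta g(s'))\big]\le\mathbb E\big[1+\theta g(s')+\theta c\big]\le1+\theta g(s),
$$

which gives (2). ∎

We record three consequences. First, $\lambda\ge\varepsilon/(8d)$. Second, $U\le8d$. Third, (2) together with $c\ge1$ and $U\ge0$ implies $U(s)\ge1+\varepsilon$ for $s\in S$.

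**Proof of Lemma 3:** Let $\tau$ be the first $t$ at which $Q_t(s,f(s))>U(s)$ for some $s\in S$. For $t<\tau$ we have $V_t\le U$. Fix $s\in S$ and define

$$
X_t:=\exp\Big(\frac\lambda\alpha\big[Q_t(s,f(s))-U(s)+\varepsilon\big]\Big).
$$

Then $X_0\le1$, and $X_t$ changes only when $f(s)$ is executed in $s$. In that case,

$$
X_{t+1}=X_t^{1-\alpha}\exp\big(\lambda[c_t+\varepsilon+V_t(s_t')-U(s)]\big).
$$

If $t<\tau$, then by (2) the second factor has conditional expectation at most one, for every choice of nature. Since $X^{1-\alpha}\le(1-\alpha)X+\alpha$, we obtain $\mathbb E_tX_{t+1}\le X_t+\alpha$ for $t<\tau$. Thus $\mathbb EX_{\min(\tau,T)}\le1+\alpha T$.

If $\tau\le T$ and the violation occurs in $s$, then $X_\tau\ge\exp(\lambda\varepsilon/\alpha)\ge\exp\Lambda$. Markov's inequality and a union bound over $s$ complete the proof. ∎

**Proof of Theorem 5:** Take a certificate with $g=gd$, and let

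$$
T:=\lfloor10Kd+92\,ed^2\Lambda/\varepsilon^2\rfloor+1.
$$

Then $1+\alpha T\le\frac98+\frac54K+\frac{23}2ed\le14edK$. By Lemma 3, with probability at least $1-\delta$ we have $V_t\le U\le8d$ for all $t\le T$. Assume this event.

Every Q-value up to time $T$ is then at most $2+8d\le10d$. Also $\alpha\le\varepsilon/8$, so $1/(1-\alpha)\le1+\varepsilon/7\le8/7$. For all $t\le T$, Lemma 1 gives

$$
C_t\le\Big(1+\frac\varepsilon7\Big)(1+7\varepsilon)\sum_{k:\,t_k<t}gd(\sigma_k)+\frac87\cdot\frac{10ed}\alpha\le(1+9\varepsilon)\sum_{k:\,t_k<t}gd(\sigma_k)+\frac{92\,ed^2\Lambda}{\varepsilon^2}.\tag{3}
$$

If trial $K$ were not complete after $T$ steps, the right-hand side of (3) at $t=T$ would be less than $T$. This contradicts $C_T\ge T$. So trial $K$ ends at some $t\le T$, and (3) at that time is the claim. ∎

**Proof of Theorem 1:** Apply Theorem 5 with $K=1$ and $\varepsilon=1$, and use $10d\le10ed^2\Lambda$. ∎

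### A.3 The Balancing Algorithm

**Proof of Theorem 3:** We proceed in four steps.

*Lines 1 and 2 can be carried out.* Consider the transportation problem that ships the weights of the hypotheses to the states $S\cup\{0\}$. The demands are those of line 1, and shipping one unit from $(u,f)$ to $s$ costs $u(s)$. Let $w_s(u,f)$ be an optimal solution.

By linear programming duality, there are numbers $\xi(u,f)$ and $\varphi(s)$ with $\xi(u,f)+\varphi(s)\le u(s)$, and equality holds whenever $w_s(u,f)>0$. We may shift them so that $\varphi(0)=0$. This is what line 1 requires.

Some hypothesis ships to $0$, and for it $u-\varphi\ge0$ everywhere. Some hypothesis ships to any given $s$, and for it $u(s)-\varphi(s)\le0$. Hence $0\le\varphi\le6d$.

For line 2, group the parts $w_s(u,f)$ by the action $f(s)$. One of the $|A(s)|$ groups has total at least $W/(e+1)$. Let $a(s)$ be its action, and scale its parts down to obtain the stakes.

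Line 4 multiplies each weight by a convex combination of $1$ and the numbers $\psi(y(s))$, so all weights stay positive.

*The total weight decreases.* After $\ell$ steps of an epoch, the changes of $\varphi$ telescope, and

$$
\sum_sy(s)\ge\frac{\ell-6d}{20d}=\frac\ell{20d}-0.3.
$$

In particular, an epoch has at most $20d(n+1)$ steps. One step changes $y(s)$ by at most $0.35$, so $|y(s)|\le2$ throughout.

The function $\psi$ is concave for $y\le\ln9$, with $\psi(0)=1$ and $\psi'(0)=-1/10$. Therefore $1-\psi(y)-y/10$ is convex and non-negative on $[-2,2]$ and vanishes at $0$. It exceeds $0.03$ at $y=\pm1$, and hence on all of $1\le|y|\le2$.

Consequently, at the end of an epoch of length $\ell$,

$$
\sum_s\big(1-\psi(y(s))\big)\ge\frac{\ell}{200d}
$$

if some $|y(s)|\ge1$. For the epoch that reaches the goal, the same bound holds with $0.03$ subtracted.

Line 4 multiplies $W$ by $1-\frac1{e+1}\sum_s(1-\psi(y(s)))$. Let $\mathcal H$ be the set of hypotheses, $L:=200(e+1)d$, and $T_k$ the number of steps in the first $k$ epochs. (All quantities are frozen once the goal is reached.) The total weight after $k$ epochs satisfies

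$$
W_k\le2\,|\mathcal H|\exp(-T_k/L).\tag{4}
$$

*One hypothesis keeps its weight.* Apply Lemma 2 with $\varepsilon=1$ to a certificate $(f^*,gd)$. Then $\lambda=1/(8d)$ and $U\le8d\ln2\le6d$. So $u^*:=\lceil U\rceil$ and $f^*$ form a hypothesis. Since $u^*(s')-u^*(s)\le U(s')-U(s)+1$, inequality (2) and Jensen's inequality give

$$
\mathbb E_p\exp\Big(\frac{1+u^*(s')-u^*(s)}{20d}\Big)\le1\qquad\text{for all }p\in\mathcal P(s,f^*(s)).\tag{5}
$$

Consider an epoch and a state $s$ with $b_s(u^*,f^*)>0$. Then $a(s)=f^*(s)$, and $s$ minimizes $u^*-\varphi$. The latter means that $\varphi(s')-\varphi(s)\le u^*(s')-u^*(s)$ for all $s'$. By (5), $\exp y(s)$ is a supermartingale during the epoch. As the epoch has bounded length, at its end

$$
\mathbb E\big[1/\psi(y(s))\big]=\big(9+\mathbb E\exp y(s)\big)/10\le1.
$$

Let $w$ and $w'$ be the weights of $(u^*,f^*)$ before and after the epoch, and let $\rho_s:=b_s(u^*,f^*)/w$. Then $\sum_s\rho_s\le1$. By the convexity of $1/z$,

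$$
\frac w{w'}\le\Big(1-\sum_s\rho_s\Big)+\sum_s\frac{\rho_s}{\psi(y(s))}.
$$

The right-hand side has conditional expectation at most one. By induction, the weight $w_k$ of this hypothesis after $k$ epochs satisfies $\mathbb E[1/w_k]\le1$.

*Conclusion.* Since $w_k\le W_k$, inequality (4) gives $\mathbb E\exp(T_k/L)\le2|\mathcal H|$ for all $k$. By Jensen's inequality and monotone convergence, the expected total number of steps is at most $L\ln(2|\mathcal H|)$. Finally, $|\mathcal H|\le(7ed)^n$. ∎

### A.4 The Actor-Critic Algorithm

**Proof of Theorem 7:** The proof of Lemma 1 applies with $\sum_sV_t(s)$ in place of the sum of the Q-values. The proof of Lemma 2 applies with the expectation also taken over $a\sim\mu(\cdot|s)$. It remains to replace Lemma 3. We use exponentials of the preferences as potentials, as [14] does for bandit problems.

Let $\tau$ be the first $t$ with $V_t(s)>U(s)$ for some $s$. Fix $s\in S$. Write $k:=|A(s)|$, $x_a:=x(s,a)$, $\mu_a:=\mu(a|s)$, and $Z:=\sum_a\exp(-x_a)$. Both tables accumulate the same errors $\Delta$, so at all times

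$$
\bar x:=\frac1k\sum_ax_a=\frac{\beta\,V(s)}{\alpha k}.
$$

Define

$$
l:=\frac{\beta\,(U(s)-\varepsilon)}{\alpha k}\ge0,\qquad\Phi:=\sum_a\mu_a\exp x_a,\qquad\Psi:=\frac1k\sum_a\exp x_a.
$$

By the inequality of the arithmetic and geometric means, $1/Z\le\exp\bar x\le\Psi$. Also $1/Z\le\min_a\exp x_a\le\Phi$.

Consider a step $t<\tau$ with $s_t=s$. Action $a$ is drawn with probability $\exp(-x_a)/Z$. By (2),

$$
\mathbb E_t\Phi_{t+1}-\Phi_t=\frac1Z\sum_a\mu_a\big(\mathbb E_{p_a}\exp(\beta\Delta)-1\big)\le\frac{\exp(\alpha k(l-\bar x))-1}Z.
$$

If $\bar x\ge l$, this is at most zero. Otherwise, since $\alpha k\le1$, it is at most $\exp(\bar x)\exp(l-\bar x)=\exp l$. Thus $\mathbb E\Phi_{\min(t,\tau)}\le(1+t)\exp l$.

Next, $\lambda\le1/7$. For $t<\tau$ this gives $\exp(\beta\Delta)\le\exp(2\lambda)(1+\varepsilon)\le3$. Hence $\mathbb E_t\Psi_{t+1}-\Psi_t\le2/Z\le2\Phi_t$. Summing over $t<T$ yields

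$$
\mathbb E\Psi_{\min(T,\tau)}\le(1+T)^2\exp l.
$$

If $V(s)>U(s)$, then $\bar x-l\ge\beta\varepsilon/(\alpha m)\ge\Lambda$, and so $\Psi\ge\exp(l+\Lambda)$. Markov's inequality and a union bound give $\Pr(\tau\le T)\le n(1+T)^2\exp(-\Lambda)$.

Take $T:=\lfloor10Kd+92nmd^2\Lambda/\varepsilon^2\rfloor+1$. For large enough $C_1$, this probability is at most $\delta$. If $\tau>T$, then $\sum_sV_t(s)\le8nd$ for all $t\le T$. Then (3) holds with $nm$ in place of $e$ and $g$ in place of $gd$, and the proof ends as that of Theorem 5. ∎

## B Lower Bounds

### B.1 A Family of Domains

Both lower bounds use one construction, with a parameter $\gamma\in(0,1]$. Assume $\min(n,d)\ge100h$, and set

$$
N:=\lfloor n/4\rfloor,\qquad M:=Nm\ge e/8,\qquad p:=\frac{2h}d\le\frac1{50},\qquad J:=\Big\lfloor\frac{\min(n,\,d/\gamma)}{100h}\Big\rfloor\ge1.
$$

**The tree.** Take a rooted tree of **positions** with levels $0,\ldots,h-1$, where level $i$ has $\lceil N/m^{h-1-i}\rceil$ positions. Level $0$ has one position and the last level has $N$. The level sizes are non-decreasing and grow by a factor of at most $m$. We can therefore give every position above the last level between $1$ and $m$ children, and assign its $m$ actions to these children so that each child gets at least one. There are at most $2N+h$ positions.

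An **arm** is a position on the last level together with one of its actions. There are $M$ arms.

**Phases.** Time is divided into phases $1,\ldots,J$. Phase $j$ has one **marked arm**. In each phase, every position is occupied by one state. The $h$ states on the path from the root to the marked arm are the **marked states** of the phase.

When phase $j<J$ ends, its marked states are retired for good, and $h$ unused states, whose names are fixed in advance, take their positions. Thus every state is marked in at most one phase. The root is marked in every phase. We call its occupant in phase $j$ the state $r_j$.

**Transitions in phase $j$.** Above the last level, an action leads to the current occupant of the corresponding child. An arm **succeeds** with probability $p$ if it is marked and with probability $(1-\gamma)p$ otherwise. On success it leads to exit $j$, and otherwise to $r_j$. A **pass** consists of the $h$ steps from the root through an arm.

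**Exits.** Exit $j$ ends in a waiting state. There, every action reaches the goal with probability $1/v_j$ and otherwise stays put, where

$$
v_j:=1+j\gamma h.
$$

There are two versions.

- In the **open version**, the exit consists of the waiting state alone. Each phase lasts a fixed number $K_0$ of trials, all of which start in $r_j$.
- In the **locked version**, the waiting state is preceded by a chain of $h$ states. In each of them, one correct action leads onward. Every other action ends the phase and leads to $r_{j+1}$, or to the goal if $j=J$. The agent starts in $r_1$.

The construction uses at most $2N+h+(J-1)h+J(h+1)\le n/2+3Jh\le n$ states. We fill up to $n$ with states whose actions all lead to the goal.

Fix the marked arms and the correct actions. For a state $s$ of the tree, let $\mathcal P(s,a)$ consist of the distributions prescribed above in the phases in which $s$ occupies a position. All other sets have one member. This defines a domain, and the rules above define a behavior of nature.

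**Lemma 4** *The domain has depth at most $d$. In the open version, $gd(r_j)\le d/2+v_j$.*

**Proof:** We exhibit a certificate. Let $g=1$ on the filler states and $g=v_j$ on the waiting state of exit $j$. In a chain, let $f$ be the correct action, and let $g$ decrease by one per step. Then (1) holds at all of these states.

Let $z_j$ be the value of $g$ at the first state of exit $j$. It is $v_j$ in the open version and $v_j+h$ in the locked version. Put

$$
u_j:=z_j+h/p=z_j+d/2.
$$

Then $u_{j+1}=u_j+\gamma h$ and $p(u_j-z_j)=h$. For a state $s$ on level $i$ of the tree, define

$$
g(s):=\begin{cases}u_j-i&\text{if }s\text{ is marked in phase }j,\\ u_J+h-i&\text{if }s\text{ is never marked.}\end{cases}
$$

In particular, $g(r_j)=u_j$. At a marked state, let $f$ follow the path to its marked arm and execute that arm. At the other states of the tree, $f$ is arbitrary. We check (1) in four cases.

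1. *$s$ is marked in phase $j$ and lies above the last level.* If a position is on a marked path, then so is its parent. Hence no child position of $s$ changes its occupant while $s$ is in the tree. So $f(s)$ always leads to the same state, namely the next marked state of phase $j$. Its value is $g(s)-1$.

2. *$s$ is marked in phase $j$ and lies on the last level.* Here $g(s)=1+u_j-h$. For the distribution of phase $j$,
$$
1+\mathbb Eg(s')=1+u_j-p(u_j-z_j)=g(s).
$$
For the distribution of an earlier phase $k<j$, in which the arm is unmarked,
$$
1+\mathbb Eg(s')=1+u_k-(1-\gamma)h=1+u_{k+1}-h\le g(s).
$$
Later phases contribute no distribution, because $s$ is retired by then.

3. *$s$ is never marked and lies on a level $i<h-1$.* Every state on level $i+1$ has a value of at most $u_J+h-i-1=g(s)-1$.

4. *$s$ is never marked and lies on the last level.* Here $g(s)=u_J+1$, and every successor has a value of at most $u_J$.

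Finally,

$$
g\le u_J+h\le\frac d2+1+J\gamma h+2h\le\frac d2+1+\frac{3d}{100}\le d.\qquad∎
$$

In the remaining proofs, we draw all marked arms and all correct actions independently and uniformly. The states that occupy the tree in phase $j$ depend only on earlier marks. Given the history before phase $j$, its marked arm is therefore uniform. An event that has probability at least $3/4$ under this distribution also has probability at least $3/4$ for some fixed domain of the family.

### B.2 Reaching a Goal State with any On-Line Search Algorithm

**Proof of Theorem 2:** Use the locked version with $\gamma=1$, so that unmarked arms never succeed. Let $R:=\lfloor M/(10p)\rfloor\ge M/(20p)$. Call a phase **short** if it begins and has a success within its first $R$ passes.

Condition on the history before a phase. Until its first success, the agent behaves as it would if no arm could succeed. In that fictitious run, its choices are independent of the mark. So each pass is the first successful one with probability at most $p/M$, and the phase is short with probability at most $Rp/M\le1/10$. By Markov's inequality, with probability at least $4/5$ fewer than $J/2$ phases are short.

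The agent enters each chain at most once and has no information about its correct actions. It gets through with probability $m^{-h}\le1/n$. Thus, with probability at least $1-J/n\ge99/100$, it gets through none of them. In that case it can reach the goal only by completing all $J$ phases.

Both events hold with probability at least $0.79$. The agent then either never reaches the goal or needs at least

$$
\frac J2\,Rh\ge\frac J2\cdot\frac{Md}{40}=\Omega\Big(\frac{ed\min(n,d)}h\Big)
$$

steps. ∎

### B.3 Finding Near-Shortest Paths with any On-Line Search Algorithm

**Proof of Theorem 6:** Let $c_0:=1/4000$. Use the open version with

$$
\gamma:=2000\,\varepsilon\le\frac12,\qquad K_0:=\Big\lfloor\frac M{100\gamma^2}\Big\rfloor,\qquad K:=JK_0\le\frac{en}{\varepsilon^2},\qquad R:=\Big\lfloor\frac{K_0}{40p}\Big\rfloor.
$$

Since $M\ge n/4\ge C_0/4$, we can choose $C_0\ge100$ so large that $M\ge120$ and $K_0\ge225/\varepsilon^2$. Then also $R\ge K_0/(80p)$. Every pass succeeds with probability at least $p/2$, so the total number $P$ of passes has finite expectation. Let $P'$ be the number of passes through unmarked arms.

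*Many passes use unmarked arms.* This step is the change of measure of [1]. Condition on the history before a phase. Let $N_a$ be the number of passes through arm $a$ among the first $R$ passes of the phase. Let $\mathbb E_a$ refer to the run in which $a$ is marked, and $\mathbb E_0$ to a fictitious run in which no arm is marked. Both runs are stopped after $R$ passes or at the end of the phase.

The relative entropy of a Bernoulli distribution with mean $(1-\gamma)p$ from one with mean $p$ is at most $\gamma^2p/(1-p)\le2\gamma^2p$. By the chain rule and Pinsker's inequality,

$$
\mathbb E_aN_a\le\mathbb E_0N_a+R\sqrt{\gamma^2p\,\mathbb E_0N_a}.
$$

We average over $a$, using $\sum_aN_a\le R$, Jensen's inequality, and $\gamma^2pR/M\le1/4000$. The expected number of passes through the marked arm among the first $R$ is then at most

$$
R\Big(\frac1M+\frac1{\sqrt{4000}}\Big)\le\frac R{40}.
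$$

It reaches $R/2$ with probability at most $1/20$. The probability that the first $R$ passes contain $K_0$ successes is at most $pR/K_0\le1/40$.

So each phase has at least $R/2$ passes through unmarked arms with probability at least $9/10$. By Markov's inequality, with probability at least $4/5$ this holds for at least half of the phases, and then

$$
P'\ge\frac{JR}4\ge\frac K{320p}.\tag{6}
$$

*These passes cost steps.* Sum, over all passes, the indicator of success minus its conditional probability. The result is $Y:=K-pP+\gamma pP'$. It is the final value of a martingale, and $\mathbb EY^2$ is at most the expected sum of the success probabilities, which is $K$. By Chebyshev's inequality, with probability at least $99/100$,

$$
pP\ge K+\gamma pP'-10\sqrt K.\tag{7}
$$

The $K$ waiting times are independent geometric random variables with means $v_j\le d$ and variances at most $d^2$. With probability at least $99/100$, their sum is at least $K_0\sum_jv_j-10d\sqrt K$.

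All three events hold with probability at least $0.78$. The passes take $hP=(d/2)\,pP$ steps. Let $B:=K_0\sum_j(d/2+v_j)$. Then $B\le dK$, and $B\ge\sum_kgd(\sigma_k)$ by Lemma 4. By (6) and (7), the total number of steps is at least

$$
B+\frac{\gamma dK}{640}-15d\sqrt K\ge B+3\varepsilon dK-\varepsilon dK\ge(1+\varepsilon)\sum_{k=1}^Kgd(\sigma_k)+\varepsilon dK,
$$

where we used $\sqrt K\ge15/\varepsilon$. Finally,

$$
\varepsilon dK=\varepsilon d\,JK_0=\Omega\Big(\frac{ed}{\varepsilon h}\min\Big(n,\frac d\varepsilon\Big)\Big).\qquad∎
$$
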